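\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[american]{babel}

\title{Reachable sets of linear systems with additive L\'evy noise
and the $k^{-2}$ threshold for the Gramian eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\spaned}{\operatorname{span}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}

\newtheorem{defn}{Definition}[section]
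\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{kor}[defn]{Corollary}
\newtheorem{thm}[defn]{Theorem}

\begin{document}
\maketitle

\begin{abstract}
A linear system driven by L\'evy noise never leaves the closed image of its
reachability Gramian. We ask whether it reaches all of that space. We consider
arbitrary $C_0$-semigroups on a Hilbert space with square integrable, mean zero
noise in $\R^m$. If the noise is two-sided and the Gramian eigenvalues satisfy
$\lambda_k=o(k^{-2})$, the answer is yes, apart from at most $m$ explicit
directions. This holds even if all jumps have the same size. The statement is false
with $O(k^{-2})$ in place of $o(k^{-2})$, as a vibrating string shows. For noise
that may be one-sided, with bounded jumps or independent components, we obtain a
criterion of Kalman--Brammer type if $\sum_k k\lambda_k<\infty$ and the adjoint
generator is injective. The main step is a geometric theorem: a bounded connected
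set through the origin of a Hilbert space with Kolmogorov widths $o(n^{-1/2})$
generates a dense subgroup of its closed linear span.
\end{abstract}

\paragraph{Keywords:} reachability, Gramians, L\'evy process, support theorem,
Kolmogorov widths, stable lattices, model order reduction.

\paragraph{AMS Subject Classifications}
Primary 93B03, 93E03, 60G51. Secondary 41A46, 11H31, 60H15, 93A15.

\section{Introduction}

Balancing related model order reduction (MOR) starts from a basic fact about an
asymptotically stable system $\dot x=Ax+Bu$: the states which a control can reach
form the image of the reachability Gramian \cite{antoulas}. Redmann and Freitag
\cite{RF} extended this approach to systems
\begin{equation}\label{sys}
dX(t)=AX(t)dt+BdM(t),\quad X(0)=0,
\end{equation}
where $M$ is a square integrable L\'evy process in $\R^m$ with mean zero and
covariance matrix $\cQ_M$. Their Gramian solves $AP+PA^T=-B\cQ_MB^T$. They define
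reachability through the probability of visiting open sets, prove that no state
outside $\im P$ is reachable, and apply their theory to a discretised wave equation.
Whether the states inside $\im P$ are reachable is not settled there, either for the
discretised system or for the equation behind it.

For Wiener noise the answer is classical: the support of $X(T)$ is the closed image
of the Gramian \cite{DPZ,zabczyk}. Jump noise poses a different problem. A control
can be multiplied by any real number, but a Poisson process can only choose when to
jump. Up to a drift it produces the sums $S(t_1)b+\ldots+S(t_n)b$, where $S$ is the
semigroup generated by $A$ and $b$ is the input vector. The image of the Gramian
records only the linear span of these vectors.

Support theorems for jump processes in finite dimensions \cite{kulyk,simon,tortrat}
describe the support as the closure of a set of this kind. In infinite dimensions,
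irreducibility is known if the jumps themselves generate a dense semigroup
\cite{WYZZ}, which excludes finite dimensional noise. Controllability arguments for
boundary noise appear in \cite{HR}, under additional assumptions on the L\'evy
measure. Integer combinations of the points of a curve have been studied in
functional analysis and approximation theory. They are dense in a linear space if the
curve passes through the origin and lies in a nuclear space \cite{banaszczyk}, or
lies in a Hilbert space and is H\"older continuous of order above $1/2$; see
\cite{ADG,BS} for results of this type. Borodin treated nonnegative integer
combinations for rectifiable curves \cite{borodin14} and for the shifts of a periodic
function \cite{borodin17}. These Hilbert space results depend on the regularity of
the curve.

In this paper we show that no regularity is needed. It suffices that the system can be
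reduced well, in the sense that the eigenvalues $\lambda_k$ of its Gramian decay fast
enough. If $\lambda_k=o(k^{-2})$ and the noise is two-sided (for instance symmetric),
Theorem \ref{main} determines the reachable set. It is the closed image of the
Gramian, except in at most $m$ directions in which the state records $M(T)$. The
condition cannot be relaxed to $O(k^{-2})$ (Theorem \ref{sharp}). If $A^*$ is
injective, Theorem \ref{kalman} shows that complete reachability is equivalent, up to
an arbitrarily short extra time, to approximate controllability with controls in a
cone determined by the noise. That theorem also covers one-sided noise with bounded
jumps or independent components, under the slightly stronger condition
$\sum_k k\lambda_k<\infty$.

These results rest on Theorem \ref{geo}, which bounds the distance between the linear
span of a connected set and the group it generates in terms of Kolmogorov widths. It
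applies, for example, to the orbit $(\ell^{-2}\expn^{i2^\ell t})_{\ell\ge1}$, which
is not H\"older continuous of any order. Its proof uses one deep result, the covering
bound for stable lattices that follows from the work of Regev and
Stephens-Davidowitz \cite{RSD} and of Klartag and Lehec \cite{KL}.

\paragraph{Motivational example}
The cable model of \cite{RF} with one noise source is
\begin{equation}\label{cable}
\frac{\partial^2}{\partial t^2}\mathcal Z+\alpha\frac{\partial}{\partial t}\mathcal Z
=\frac{\partial^2}{\partial\zeta^2}\mathcal Z+f(\zeta)\dot M(t),\quad \zeta\in[0,\pi],
\end{equation}
with fixed ends. Let $\alpha=0$, let $M$ be the difference of two independent standard
Poisson processes, and let the sine coefficients of $f$ be $\ell^{-s}$ with $s>1/2$.
For every such $s$ the Gramian at time $2\pi$ is injective, and every spectral
Galerkin approximation is completely reachable. If $s>1$, then (\ref{cable}) is
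completely reachable too. If $s\le1$, its solution stays for all times in a closed,
nowhere dense set.

The paper is organised as follows. Section \ref{sec:theory} introduces the reachable
set, proves the geometric theorem and derives the results on reachability. Section
\ref{sec:wave} applies them to (\ref{cable}) and shows that the threshold is sharp. A
lemma on L\'evy processes is proved in Appendix \ref{app}.

\section{Reachability for linear evolution equations with additive L\'evy noise}
\label{sec:theory}

Let $A$ generate a $C_0$-semigroup $S$ on a real separable Hilbert space $H$, and let
$B:\R^m\to H$ be linear. Let $M$ be a square integrable L\'evy process in $\R^m$ with
mean zero, Gaussian covariance $\cQ_W$ and L\'evy measure $\nu$, so that
$\cQ_M=\cQ_W+\int zz^T\nu(dz)$. The mild solution of (\ref{sys}) and its covariance,
the reachability Gramian, are
\[
X(T)=\int_0^TS(T-s)B\,dM(s),\qquad P(T)=\int_0^TS(t)B\cQ_MB^*S(t)^*dt.
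\]
We write $\lambda_1(T)\ge\lambda_2(T)\ge\ldots$ for the eigenvalues of $P(T)$,
continued by zeros if necessary, and set $\lambda_k=\lambda_k(1)$. For an integer
$J\ge T$ we have $P(T)\le\sum_{j=0}^{J-1}S(j)P(1)S(j)^*$, so that
$\lambda_{Jk}(T)\le c_T\lambda_k$ by Weyl's inequality. Hence each of the conditions
$\lambda_k=o(k^{-2})$ and $\sum_k k\lambda_k<\infty$ passes to every finite horizon.

\subsection{Reachable sets and Gramians}

\begin{defn}
The reachable set $\cR_T$ is the support of the law of $X(T)$. The system is
completely reachable on $[0,T]$ if $\bigcup_{t\le T}\cR_t$ is dense in $H$.
\end{defn}

\noindent If $X$ has right-continuous paths, this is complete reachability in the
sense of \cite[Definition 2.1]{RF}. We compare $\cR_T$ with the subspaces
\begin{align*}
H_T&=\overline{\im P(T)}=\overline{\spaned}\{S(t)Bz:\ t\in[0,T],\ z\in\im\cQ_M\},\\
V_T&=\overline{\spaned}\{(S(t)-I)Bz:\ t\in[0,T],\ z\in\im\cQ_M\}.
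\end{align*}
Since $H_T=V_T+B\im\cQ_M$, the codimension of $V_T$ in $H_T$ is at most $m$. The
process $M$ takes values in $\im\cQ_M$, and therefore
\begin{equation}\label{trivial}
X(T)\in H_T\quad\text{and}\quad X(T)-BM(T)\in V_T\quad\text{almost surely.}
\end{equation}

\paragraph{The directions of the noise}
Let $U$ be the space of all $u\in\R^m$ for which $u^TM$ has bounded variation, and let
$\cJ$ collect the jumps and the directions of unbounded variation:
\[
U=\Big\{u\in\ker\cQ_W:\ \int|u^Tz|\,\nu(dz)<\infty\Big\},\qquad
\cJ=\supp\nu\cup U^\perp.
\]
A vector $u$ is orthogonal to $\cJ$ exactly if $\cQ_Mu=0$, so $\cJ$ spans $\im\cQ_M$.
Let $\mathcal K$ be the closed convex cone generated by $\cJ$. We call $M$
\emph{two-sided} if $\mathcal K=\im\cQ_M$. Symmetric noise is two-sided. For $m=1$ the
only exceptions are nonzero compensated subordinators and their negatives.

Let $\cC_T$ be the closed convex cone generated by the vectors $S(t)Bz$ with
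$t\in[0,T]$ and $z\in\cJ$. It is the closure of the set of states which
$\dot x=Ax+Bu$ reaches from zero at time $T$ with $\mathcal K$-valued controls. For
two-sided noise $\cC_T=H_T$.

The next lemma is a version of the usual support arguments for jump processes
\cite{kulyk,simon,tortrat}. Its proof is in Appendix \ref{app}.

\begin{lem}\label{translate}
The set $\cT=\{x\in H:\ x+\cR_T\subseteq\cR_T\}$ is closed, is closed under addition,
and contains $S(t)Bz$ for all $t\in[0,T]$ and $z\in\cJ$.
\end{lem}

\paragraph{Widths of orbits}
The Kolmogorov widths of a bounded set $\Gamma\subset H$ are
\[
d_n(\Gamma)=\inf_{\dim E\le n}\ \sup_{\gamma\in\Gamma}\dist(\gamma,E).
\]
Let $\mu_1\ge\mu_2\ge\ldots$ be the eigenvalues of the Gram matrix of
$\gamma_1,\ldots,\gamma_N\in\Gamma$. The minimum of $\sum_j\dist(\gamma_j,E)^2$ over
all subspaces with $\dim E\le n$ is $\sum_{k>n}\mu_k$. Hence
\begin{equation}\label{gram}
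\sum_{k>n}\mu_k\le N\,d_n(\Gamma)^2.
\end{equation}
The Gramian controls approximation on average over time. The semigroup property turns
this into a uniform bound.

\begin{lem}\label{width}
Let $0<\tau<T$, let $\cJ_0\subset\im\cQ_M$ be bounded, and let
$\Gamma=\{S(t)Bz:\ t\in[\tau,T],\ z\in\cJ_0\}$. Then there is a constant $c$ such that
\[
d_{2n}(\Gamma)^2\le c\sum_{k>n}\lambda_k(T)\quad\text{for all }n.
\]
In particular, $\lambda_k=o(k^{-2})$ implies $d_n(\Gamma)=o(n^{-1/2})$, and
$\sum_k k\lambda_k<\infty$ implies $\sum_n d_n(\Gamma)^2<\infty$.
\end{lem}
\begin{proof}
Let $E$ be spanned by the first $n$ eigenvectors of $P(T)$. There is a constant $c_1$
with $zz^T\le c_1\cQ_M$ for all $z\in\cJ_0$, so that
\[
\int_0^T\dist(S(s)Bz,E)^2ds\le c_1\sum_{k>n}\lambda_k(T).
\]
Let $\Pi_h$ be the orthogonal projection onto $S(h)E$. It is measurable in $h$, being
the limit of $G_h(G_h+\delta I)^{-1}$ as $\delta\downarrow0$, where
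$G_h=S(h)\Pi_0S(h)^*$. The average $\bar\Pi=\tau^{-1}\int_0^\tau\Pi_hdh$ satisfies
$0\le\bar\Pi\le I$ and has trace at most $n$. Thus the span $F$ of its eigenvectors
with eigenvalue at least $1/2$ has dimension at most $2n$.

Every $x=S(t)Bz\in\Gamma$ equals $S(h)S(t-h)Bz$ for all $h\in[0,\tau]$. With
$c_2=\sup_{h\le\tau}\|S(h)\|^2$ we obtain
\[
\dist(x,F)^2\le2\langle(I-\bar\Pi)x,x\rangle
=\frac2\tau\int_0^\tau\dist(x,S(h)E)^2dh
\le\frac{2c_1c_2}{\tau}\sum_{k>n}\lambda_k(T).\qedhere
\]
\end{proof}

\subsection{Integer combinations in Hilbert space}

\paragraph{Lattices}
A lattice $\cL$ of rank $N$ is the set of integer combinations of $N$ linearly
independent vectors in a Hilbert space. Its determinant $\det\cL$ is the volume of the
parallelepiped which they span, and $\det\{0\}=1$. Its covering radius is
$\rho(\cL)=\sup_{x\in\spaned\cL}\dist(x,\cL)$. A sublattice is any subgroup of $\cL$.
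The determinants of sublattices are lengths of vectors in the lattices
$\bigwedge^r\cL$, so the minima over sublattices below are attained.

A sublattice $\cN$ is primitive if $\cN=\cL\cap\spaned\cN$. In that case the
orthogonal projection of $\cL$ along $\spaned\cN$ is a lattice of rank $N-\rk\cN$ and
determinant $\det\cL/\det\cN$. A lattice is \emph{stable} if its determinant is $1$
and all its sublattices have determinant at least $1$.

\begin{thm}[Regev and Stephens-Davidowitz; Klartag and Lehec]\label{cited}
There is a universal constant $c_0$ such that $\rho(\cL)\le c_0\sqrt N$ for every
stable lattice $\cL$ of rank $N$.
\end{thm}

\noindent In \cite[Section 6]{RSD} the covering radius of a stable lattice is bounded
by a universal multiple of $L_N\sqrt N$, where $L_N$ is the largest isotropic constant
of a symmetric convex body of dimension at most $N$. The solution of Bourgain's
slicing problem \cite{KL} states that $\sup_NL_N<\infty$.

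We use this theorem through the decomposition of a lattice into stable pieces, which
is due to Stuhler and Grayson \cite{grayson,stuhler} and is used in the same way in
\cite{RSD}.

\begin{lem}\label{cover}
If a lattice $\cL$ of rank $N$ satisfies
\begin{equation}\label{flat}
4^{-N}\det\cL\le4^{-\rk\cN}\det\cN\quad\text{for all sublattices }\cN,
\end{equation}
then $\rho(\cL)\le4c_0\sqrt N$.
\end{lem}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Let $\cN\ne\{0\}$ minimise
$\delta=(\det\cN)^{1/\rk\cN}$. Then $\cN$ is primitive, $\delta^{-1}\cN$ is stable, and
$\delta\le(\det\cL)^{1/N}\le4$. Theorem \ref{cited} gives
$\rho(\cN)^2\le16c_0^2\rk\cN$.

Let $\Pi$ be the orthogonal projection along $\spaned\cN$. Every sublattice of
$\Pi\cL$ has the form $\Pi\cN'$ with $\cN\subseteq\cN'\subseteq\cL$, and its
determinant is $\det\cN'/\det\cN$. So $\Pi\cL$ satisfies (\ref{flat}) with its own
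rank. Rounding first in $\Pi\cL$ and then in $\cN$ yields
$\rho(\cL)^2\le\rho(\Pi\cL)^2+\rho(\cN)^2\le16c_0^2N$.
\end{proof}

\paragraph{Coefficients of both signs}
We now prove the geometric theorem. Points of the set are added to a lattice one at a
time. While (\ref{flat}) fails, connectedness supplies a point which doubles a certain
potential. The widths limit how often this can happen.

\begin{thm}\label{geo}
Let $\Gamma\subset H$ be bounded and connected with $0\in\Gamma$, and let $G$ be the
set of integer combinations of its elements. Then
\[
\dist(x,G)\le40\,c_0\limsup_{n\to\infty}\sqrt n\,d_n(\Gamma)
\quad\text{for all }x\in\overline{\spaned}\,\Gamma.
\]
In particular, $\overline G=\overline{\spaned}\,\Gamma$ if $d_n(\Gamma)=o(n^{-1/2})$.
\end{thm}
\begin{proof}
We may assume that the upper limit is finite. Let $a$ be any larger number. It is
enough to treat $x=\sum_{j=1}^{N_0}\xi_j\gamma_j$ with $\gamma_j\in\Gamma$ and
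$\xi_j\in\R$. Fix a large integer $N_1>N_0$ and set $\varepsilon=10a/\sqrt{N_1}$.

We will extend the sequence $\gamma_1,\ldots,\gamma_{N_0}$ within $\Gamma$. Given
$\gamma_1,\ldots,\gamma_N$, let $\cL_N\subset H\oplus\ell^2$ be the lattice with basis
$v_j=(\gamma_j/\varepsilon,e_j)$, $j\le N$, where $e_j$ is the $j$th unit vector. Set
\[
\varphi_N(\cN)=2^{N-\rk\cN}\det\cN,\qquad\Phi_N=\min_{\cN\subseteq\cL_N}\varphi_N(\cN).
\]
The projection onto $\ell^2$ maps each sublattice injectively into $\Z^N$, so each
sublattice has determinant at least $1$. Therefore
\begin{equation}\label{potential}
1\le\Phi_N\le\det\cL_N.
\end{equation}

\emph{Step 1: if $\cL_N$ violates (\ref{flat}), then $\gamma_{N+1}\in\Gamma$ can be
chosen such that $\Phi_{N+1}\ge2\Phi_N$.}
Let $\cD$ minimise $4^{-\rk\cD}\det\cD$ among the sublattices of $\cL_N$. Then $\cD$ is
primitive and $\cD\ne\cL_N$. Let $\Pi$ be the orthogonal projection of
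$H\oplus\ell^2$ along $\spaned\cD$. If $w_1,\ldots,w_r\in\cL_N$ have linearly
independent projections, minimality gives
\begin{equation}\label{sparse}
\vol(\Pi w_1,\ldots,\Pi w_r)=\frac{\det(\cD+\Z w_1+\ldots+\Z w_r)}{\det\cD}\ge4^r.
\end{equation}
In particular, $\|\Pi w\|\ge4$ for all $w\in\cL_N\setminus\cD$.

Some basis vector $v_j$ is not in $\cD$, and for it
$\|\Pi(\gamma_j/\varepsilon,0)\|\ge3$. Since $\Gamma$ is connected and contains $0$,
there is a point $\gamma_{N+1}\in\Gamma$ with $\|\Pi(\gamma_{N+1}/\varepsilon,0)\|=2$.
The vector $(0,e_{N+1})$ is fixed by $\Pi$ and is orthogonal to the $\Pi$-invariant
space $H\oplus\R^N$. Hence
\begin{equation}\label{far}
\|\Pi(v_{N+1}-w)\|\ge\|\Pi(\gamma_{N+1}/\varepsilon,0)-\Pi w\|\ge2
\quad\text{for all }w\in\cL_N.
\end{equation}

Next, let $\cN\subseteq\cL_N$ be a sublattice which is not contained in $\cD$. Choose
$w_1,\ldots,w_r\in\cN$, $r\ge1$, whose projections form a basis of $\Pi\cN$. They
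extend a basis of $\cN\cap\cD$ to a basis of $\cN$. Projecting them along
$\spaned(\cN\cap\cD)$ leaves at least as much volume as projecting them along
$\spaned\cD$. So (\ref{sparse}) gives $\det\cN\ge4^r\det(\cN\cap\cD)$, that is,
\begin{equation}\label{uncross}
\varphi_N(\cN)\ge2^r\varphi_N(\cN\cap\cD)\ge2\Phi_N\quad\text{if }\cN\not\subseteq\cD.
\end{equation}

Now let $\cN'$ be any sublattice of $\cL_{N+1}$, and put $\cN=\cN'\cap\cL_N$. If
$\cN'=\cN$, then $\varphi_{N+1}(\cN')=2\varphi_N(\cN)\ge2\Phi_N$. Otherwise
$\cN'=\cN+\Z(qv_{N+1}-w)$ with an integer $q\ge1$ and $w\in\cL_N$, and
\[
\varphi_{N+1}(\cN')=h\,\varphi_N(\cN),\qquad h=\dist(qv_{N+1}-w,\spaned\cN)\ge q.
\]
If $q\ge2$, then $h\ge2$. If $q=1$ and $\cN\subseteq\cD$, then $h\ge2$ by (\ref{far}).
If $\cN\not\subseteq\cD$, then (\ref{uncross}) applies. In every case
$\varphi_{N+1}(\cN')\ge2\Phi_N$.

\emph{Step 2: if $N_1$ is large, then (\ref{flat}) holds for some $\cL_N$ with
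$N_0\le N<N_1$.}
Otherwise Step 1 produces $\gamma_1,\ldots,\gamma_{N_1}$, and (\ref{potential}) gives
$\det\cL_{N_1}\ge2^{N_1-N_0}$. We compare this with the widths, as is done for greedy
reduced bases in \cite{DPW}. Let $\mu_k$ be the eigenvalues of the Gram matrix of these
points, and choose $n_0\ge1$ such that $d_n(\Gamma)^2\le a^2/n$ for $n\ge n_0$. For
$k\ge2n_0$ we apply (\ref{gram}) with $n=\lfloor k/2\rfloor\ge k/3$ and find
\[
\mu_k\le\frac{N_1a^2}{n(k-n)}\le\frac{6N_1a^2}{k^2}.
\]
For $k<2n_0$ we use $\mu_k\le N_1\sup_{\gamma\in\Gamma}\|\gamma\|^2$. Since
$\sum_{k\ge1}\log(1+y^2/k^2)\le\pi y$ for $y\ge0$, it follows that
\[
(N_1-N_0)\log2\le\log\det\cL_{N_1}
=\frac12\sum_k\log\Big(1+\frac{\mu_k}{\varepsilon^2}\Big)
\le\frac{\pi\sqrt6}{20}N_1+O(\log N_1).
\]
The implied constant depends only on $\Gamma$ and $a$. As
$\pi\sqrt6/20<0.4<\log2$, this is impossible for large $N_1$.

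\emph{Step 3: rounding.}
Take $N$ from Step 2. By Lemma \ref{cover}, the vector $\sum_{j\le N_0}\xi_jv_j$ is
within $4c_0\sqrt N$ of $\cL_N$. Its component in $H$ is $x/\varepsilon$. Thus
$\dist(x,G)\le4c_0\varepsilon\sqrt N\le40c_0a$.
\end{proof}

\noindent The exponent $1/2$ is optimal. The classical curve
$\{1_{[0,t]}:t\in[0,1]\}$ in $L^2(0,1)$ has $d_n\le n^{-1/2}$, and it generates only
integer-valued functions.

\paragraph{Nonnegative coefficients}
For one-sided noise we first show that a semigroup is a group, which is also the
strategy of \cite{borodin14}. The tool is the iterated rounding of Beck and Fiala
\cite{BF} in a randomised form, cf.\ \cite{bansal}.

\begin{prop}\label{positive}
Let $\Gamma\subset H$ be bounded with $\sum_nd_n(\Gamma)^2<\infty$. Suppose that the
nonnegative linear combinations of its elements are dense in
$\overline{\spaned}\,\Gamma$. Let $\Sigma$ be the set of their combinations with
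nonnegative integer coefficients. Then $-\Gamma\subseteq\overline\Sigma$.
\end{prop}
\begin{proof}
Write $d_n=d_n(\Gamma)$ and fix $\eta>0$. By Cauchy's condensation test there is an
$l_0\ge1$ with $\sum_{l\ge l_0}2^ld_{2^{l-1}}^2\le\eta^2$. Let $F$ be the set of
combinations of at most $2^{l_0}$ elements of $\Gamma$ with coefficients in $[0,1]$.
Since $\Gamma$ is bounded and $d_n\to0$, the set $F$ is totally bounded.

We claim that every $y=\sum_{i=1}^L\theta_i\gamma_i$ with $\theta\in[0,1]^L$ is within
$\eta$ of $\Sigma+F$. Suppose that exactly $k>2^{l_0}$ coordinates of $\theta$ lie in
$(0,1)$, and define $l\ge l_0$ by $2^l<k\le2^{l+1}$. By (\ref{gram}), the Gram matrix
of the corresponding $k$ vectors has an eigenvalue at most
\[
\frac{k}{k-2^{l-1}}\,d_{2^{l-1}}^2\le2d_{2^{l-1}}^2.
\]
We move these $k$ coordinates along the eigenvector, to one of the two points where
this line leaves the cube. The point is chosen at random such that the increment
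$\Delta\theta$ has mean zero. Then
$\|\Delta y\|^2\le2d_{2^{l-1}}^2|\Delta\theta|^2$, and at least one more coordinate
becomes $0$ or $1$. We repeat this until $k\le2^{l_0}$. The result is a random point
$y'\in\Sigma+F$.

The increments are martingale differences and hence orthogonal. Once $k\le2^{l+1}$,
at most $2^{l+1}$ coordinates still move, and each has conditional variance at most
$1/4$. So the sum of $|\Delta\theta|^2$ over all later steps has expectation at most
$2^{l-1}$. Therefore
\[
\mathbb E\|y'-y\|^2\le\sum_{l\ge l_0}2d_{2^{l-1}}^2\,2^{l-1}\le\eta^2,
\]
which proves the claim.

Points may be repeated in $y$, so the claim covers all nonnegative combinations. By
density, $\dist(x,\Sigma+F)\le\eta$ for all $x\in\overline{\spaned}\,\Gamma$. Fix
$\gamma\in\Gamma$. Set $x_0=0$ and $x_j=x_{j-1}-\gamma-\sigma_j$, where
$\sigma_j\in\Sigma$ is chosen such that $\dist(x_j,F)<2\eta$. As $F$ is totally
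bounded, there are $i<j$ with $\|x_i-x_j\|\le5\eta$. But $x_i-x_j\in\gamma+\Sigma$.
Hence $\dist(-\gamma,\Sigma)\le5\eta$, and $\eta$ was arbitrary.
\end{proof}

\subsection{The reachable set and a criterion for complete reachability}

We work under one of the following conditions.
\begin{itemize}
\item[(A)] $M$ is two-sided and $\lambda_k=o(k^{-2})$.
\item[(B)] $\sum_kk\lambda_k<\infty$. In addition, $M$ has bounded jumps, or $M$ has
independent components (for example $m=1$), or $H$ is finite dimensional.
\end{itemize}
Since the eigenvalues decrease, (B) also implies $\lambda_k=o(k^{-2})$.

\begin{thm}\label{main}
Let $T>0$. Assume (A), or assume (B) and $\cC_{T_0}=H_{T_0}$ for some $T_0\in(0,T)$.
Then
\begin{equation}\label{formula}
\cR_T=\overline{V_T+B\supp M(T)},
\end{equation}
where $\supp M(T)$ is the support of the law of $M(T)$. In particular,
$\cR_T=\overline{\im P(T)}$ if $V_T=H_T$.
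\end{thm}
\begin{proof}
Let $\cT$ be as in Lemma \ref{translate}. We first find a bounded set
$\cJ_0\subseteq\cJ$ which spans $\im\cQ_M$ and satisfies
\begin{equation}\label{bothsigns}
\pm S(t)Bz\in\cT\quad\text{for all }t\in(0,T],\ z\in\cJ_0.
\end{equation}
The plus sign is given by Lemma \ref{translate}.

Assume (A). A dense convex cone in a finite dimensional space is the whole space. So
some finite set $\cJ_0\subseteq\cJ$ generates $\im\cQ_M$ as a convex cone. By
Proposition \ref{positive}, applied in $\R^m$, every point of $-\cJ_0$ is a limit of
sums of points of $\cJ_0$. Applying $S(t)B$ gives (\ref{bothsigns}).

Assume (B). We can choose a bounded set $\cJ_0\subseteq\cJ$, spanning $\im\cQ_M$, such
that $\Gamma_0=\{S(t)Bz:\ t\in[0,T_0],\ z\in\cJ_0\}$ generates a dense convex cone in
$H_{T_0}$. For bounded jumps we take $\supp\nu$ together with the unit ball of
$U^\perp$. For independent components $\supp\nu$ lies on the coordinate axes, so
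finitely many points of $\cJ$ generate $\mathcal K$. If $\dim H<\infty$, finitely many
of the vectors $S(t)Bz$ generate $H_{T_0}$ as a convex cone.

For $0<\tau\le T-T_0$ the set $S(\tau)\Gamma_0$ again generates a dense convex cone in
its closed span. Its widths are square summable by Lemma \ref{width}. Proposition
\ref{positive} gives $-S(\tau)\Gamma_0\subseteq\cT$. The intervals $[\tau,\tau+T_0]$
cover $(0,T]$, so (\ref{bothsigns}) holds in this case as well.

Now fix $z\in\cJ_0$ and $\tau\in(0,T)$. The curve
$\Gamma=\{S(t)Bz-S(\tau)Bz:\ t\in[\tau,T]\}$ is connected and contains $0$. By Lemma
\ref{width} its widths are $o(n^{-1/2})$. By (\ref{bothsigns}), $\cT$ contains the
group generated by $\Gamma$, so Theorem \ref{geo} gives
$\spaned\Gamma\subseteq\cT$. We let $\tau\to0$ and use that $\cT$ is closed and closed
under addition. This yields $V_T\subseteq\cT$, that is, $\cR_T+V_T=\cR_T$.

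Let $\Pi$ be the orthogonal projection onto $V_T^\perp$. We have shown that
$\cR_T=\Pi^{-1}(\Pi\cR_T)$. The set $\Pi\cR_T=\cR_T\cap V_T^\perp$ is closed, so it is
the support of $\Pi X(T)$. By (\ref{trivial}) we have $\Pi X(T)=\Pi BM(T)$, whose
support is $\overline{\Pi B\supp M(T)}$. This is (\ref{formula}).
\end{proof}

\begin{thm}\label{kalman}
Assume (A) or (B), and let $\ker A^*=\{0\}$. If the system is completely reachable on
$[0,T]$, then $\cC_T=H$. Conversely, if $\cC_T=H$, then $\cR_{T_1}=H$ for every
$T_1>T$.
\end{thm}
\begin{proof}
Let $\cC_T\ne H$. Then there is a $\phi\ne0$ such that $g(s)=B^*S(s)^*\phi$ satisfies
$g(s)^Tz\ge0$ for all $s\in[0,T]$ and $z\in\cJ$. As $U^\perp\subseteq\cJ$ is a linear
space, $g(s)\in U$. On the finite dimensional space $U$ we have
$\int|u^Tz|\nu(dz)\le c|u|$. For $t\le T$, the integral
$\langle X(t),\phi\rangle=\int_0^tg(t-s)^TdM(s)$ is therefore a sum of nonnegative
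jumps minus a compensator of size at most $c\int_0^T|g(s)|ds$. So all $\cR_t$ with
$t\le T$ lie in one closed half-space, and the system is not completely reachable.

Let $\cC_T=H$ and $T_1>T$. Then $H_T=H$, and $V_{T_1}$ contains $(S(h)-I)H$ for all
$h\in[0,T_1-T]$. If $\phi\perp V_{T_1}$, then $S(h)^*\phi=\phi$ for these $h$. This
means $A^*\phi=0$, so $\phi=0$. Thus $V_{T_1}=H$, and Theorem \ref{main} gives
$\cR_{T_1}=H$.
\end{proof}

\noindent For two-sided noise, $\cC_T=H$ says that $P(T)$ is injective. In finite
dimensions, Brammer's theorem \cite{brammer} makes the condition explicit for every
noise. There, $\cC_T=H$ for some $T$ if and only if the Gramian is positive definite
and no real eigenvector $\phi$ of $A^T$ satisfies $\phi^TBz\ge0$ for all $z\in\cJ$.

\paragraph{Consequences for balancing}
Let $S$ be exponentially stable. The stationary law is that of
$X(\infty)=\int_0^\infty S(t)B\,dM(t)$, and its covariance is the infinite Gramian $P$.
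For a bounded output operator $C:H\to\R^p$, let
$\mathcal O:H\to L^2(0,\infty;\R^p)$ be given by $\mathcal Ox=CS(\cdot)x$. Then
$\|\mathcal Ox\|^2$ is the observation energy used in balancing. Part (c) below says
that, in this energy, the Gramian describes the stationary support without any
assumption on its eigenvalues.

\begin{kor}\label{mor}
Let $S$ be exponentially stable and let $M$ be two-sided.
\begin{itemize}
\item[(a)] If $\dim H<\infty$, then $\cR_T=\im P$ for every $T>0$.
\item[(b)] If $\lambda_k=o(k^{-2})$, then the support of $X(\infty)$ is
$\overline{\im P}$.
\item[(c)] The support of $\mathcal OX(\infty)$ is always
$\overline{\mathcal O\im P}$.
\end{itemize}
\end{kor}
\begin{proof}
(a) If $\phi\perp V_T$ and $z\in\im\cQ_M$, then the analytic function
$\phi^T\expn^{At}Bz$ is constant. It tends to zero, so it vanishes. Hence
$V_T=H_T=\im P$, and Theorem \ref{main} applies.

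(b) $X(\infty)$ is the sum of a copy of $X(T)$ and an independent random variable. By
(\ref{formula}) its support is invariant under $V_T$ for every $T$. Since
$S(t)B\to0$, the union of the spaces $V_T$ is dense in $\overline{\im P}$, and this
space contains the support.

(c) The operator $\mathcal O$ intertwines $S$ with the left shift semigroup on
$L^2(0,\infty;\R^p)$. So $\mathcal OX$ solves (\ref{sys}) for that semigroup and the
input operator $\mathcal OB$. The infinite Gramian of this system is
$\mathcal OP\mathcal O^*$. Its eigenvalues are $\sigma_k^2$, where the Hankel singular
values $\sigma_k$ are the singular values of $\mathcal OP^{1/2}$. Both factors are
Hilbert--Schmidt operators, so $\sum_k\sigma_k<\infty$ and hence $k\sigma_k\to0$. The
new system therefore satisfies (A). The proof of (b) applies to it, because the orbit
of $\mathcal OB$ decays exponentially.
\end{proof}

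\section{Wave equations driven by jump noise}\label{sec:wave}

We consider (\ref{cable}) with $\alpha\ge0$, $f\in L^2(0,\pi)$ and scalar noise
$M\not\equiv0$.

\subsection{Setting and complete reachability}

As in \cite[Section 3]{RF}, the state is $x=(\mathcal Z,\dot{\mathcal Z})$ in
$H=H_0^1(0,\pi)\times L^2(0,\pi)$, and the input vector is $b=(0,f)$. The semigroup is
contractive and $A$ is invertible. Let $f_\ell$, $\mathcal Z_\ell$ and
$\dot{\mathcal Z}_\ell$ be the coefficients with respect to
$\sqrt{2/\pi}\sin(\ell\zeta)$, $\ell\ge1$. Then
$\|x\|^2=\sum_\ell(\ell^2\mathcal Z_\ell^2+\dot{\mathcal Z}_\ell^2)$, and the modes
decouple. Projecting onto the first $n$ modes gives
\begin{equation}\label{tail}
\sum_{k>2n}\lambda_k\le\cQ_M\sum_{\ell>n}f_\ell^2.
\end{equation}
Thus $f_\ell=o(1/\ell)$ implies $\lambda_k=o(k^{-2})$, the same holds with $O$ in place
of $o$, and $\sum_\ell\ell f_\ell^2<\infty$ implies $\sum_kk\lambda_k<\infty$.

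For $\ell>\alpha/2$ we set $\omega_\ell=\sqrt{\ell^2-\alpha^2/4}$,
$s_\ell=-\alpha/2+i\omega_\ell$ and
$x_\ell=\dot{\mathcal Z}_\ell-\bar s_\ell\mathcal Z_\ell$. Then
\begin{equation}\label{modes}
(S(t)b)_\ell=f_\ell\expn^{s_\ell t}\quad\text{and}\quad
\sum_{\ell>\alpha/2}|x_\ell|^2\le2\|x\|^2.
\end{equation}
If $\alpha<2$, the map $x\mapsto(x_\ell)_{\ell\ge1}$ is an isomorphism of $H$ onto the
complex sequence space $\ell^2$, regarded as a real space.

\begin{thm}\label{wavepos}
Let $f_\ell\ne0$ for all $\ell$. Assume that $\sum_\ell\ell f_\ell^2<\infty$, or that
$M$ is two-sided and $f_\ell=o(1/\ell)$. If $\alpha<2$, then $\cR_T=H$ for all large
$T$. If $\alpha\ge2$ and $M$ is not two-sided, then (\ref{cable}) is not completely
reachable on any interval.
\end{thm}
\begin{proof}
By (\ref{tail}), Theorem \ref{kalman} applies, so we have to decide whether $\cC_T=H$.

Let $\alpha<2$ and $\Omega=\{\pm\omega_\ell:\ \ell\ge1\}$. The points of
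$\Omega\cup\{0\}$ are uniformly separated. The triangular probability density $\psi$ on
$[0,T]$ has a Fourier transform with $|\hat\psi(\omega)|\le16/(T\omega)^2$. We choose
$T$ so large that
\[
\sum_{\omega'\in\Omega\setminus\{\omega\}}|\hat\psi(\omega'-\omega)|\le\frac13
\quad\text{for all }\omega\in\Omega\cup\{0\}.
\]
Suppose that $\cC_T\ne H$. The cone $\mathcal K$ contains a half-line, so there is a
$\phi\ne0$ with
\[
g(t)=\expn^{\alpha t/2}\langle S(t)b,\phi\rangle
=\sum_{\omega\in\Omega}a_\omega\expn^{i\omega t}\ge0\quad\text{on }[0,T].
\]
By (\ref{modes}) the coefficients are absolutely summable and not all zero. For an
$\omega$ at which $|a_\omega|$ is maximal we get the contradiction
\[
\tfrac23|a_\omega|\le\Big|\int_0^Tg(t)\psi(t)\expn^{-i\omega t}dt\Big|
\le\int_0^Tg(t)\psi(t)dt\le\tfrac13|a_\omega|.
\]

If $\alpha\ge2$, the first mode provides a real eigenvector $\phi$ of $A^*$, and
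$\langle S(t)b,\phi\rangle$ does not change sign. If $\mathcal K$ is a half-line, then
$\cC_T\ne H$ for all $T$.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{thm}\label{sharp}
Let $M$ be the difference of two independent standard Poisson processes.
\begin{itemize}
\item[(a)] Let $\alpha=0$ and $\inf_\ell\ell|f_\ell|>0$. Then $V_T=H_T=H$ for
$T\ge2\pi$, but all the sets $\cR_T$, $T>0$, lie in one closed, nowhere dense subgroup
of $H$.
\item[(b)] Let $\alpha\ge0$ and $0<T<\pi$, and let $\ell|f_\ell|$ be bounded away from
zero for large odd $\ell$. Then $\frac12(S(T)b-b)\in V_T\setminus\cR_T$.
\end{itemize}
Taking $f_\ell=1/\ell$, we see that Theorems \ref{main} and \ref{kalman} become false
if $o(k^{-2})$ is replaced by $O(k^{-2})$ in (A).
\end{thm}
\begin{proof}
The state $X(T)$ is almost surely an integer combination of vectors $S(t)b$ with
$t\in[0,T]$.

(a) By (\ref{modes}), $\langle S(t)b,\phi\rangle$ is a Fourier series without constant
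term. It is constant on $[0,2\pi]$ only if $\phi=0$, so $V_{2\pi}=H$. Define a bounded
operator $D:H\to L^2(0,2\pi)$ by
\[
(Dx)(\vartheta)=\sum_{\ell\ge1}\frac{2}{\ell f_\ell}
\operatorname{Im}\big(x_\ell\expn^{i\ell\vartheta}\big).
\]
Then $(DS(t)b)(\vartheta)=2\sum_\ell\ell^{-1}\sin(\ell(\vartheta+t))$, which equals
$\pi-\vartheta-t$ modulo $2\pi$ almost everywhere. Thus every $S(t)b$ belongs to the
group
\[
G=\{x\in H:\ \expn^{i(Dx)(\vartheta)}=c\expn^{ij\vartheta}\text{ a.e., for some }
j\in\Z\text{ and }|c|=1\}.
\]
The functions $c\expn^{ij\vartheta}$ form a closed subset of $L^2(0,2\pi)$, and
$x\mapsto\expn^{iDx}$ is continuous. So $G$ is closed and contains every $\cR_T$. It
does not contain the vector with $Dx=\sin\vartheta$. A proper closed subgroup of $H$
has empty interior.

(b) Let $\kappa$ be a real measure with finite support in $[0,T]$, and let
$x=\int S(t)b\,\kappa(dt)$. We show that
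\begin{equation}\label{recover}
\int_0^T\kappa((t,T])^2dt\le c\|x\|^2,
\end{equation}
where $c$ denotes constants that do not depend on $\kappa$.

Choose an odd $\ell_0>\alpha/2$ such that $\ell|f_\ell|$ is bounded away from zero for
odd $\ell\ge\ell_0$, and put $s_*=s_{\ell_0}$. Let
\[
F(s)=\int\expn^{st}\kappa(dt),\qquad g(t)=\int_{(t,T]}\expn^{s_*(r-t)}\kappa(dr).
\]
Fubini's theorem gives
\begin{equation}\label{divide}
\int_0^T\expn^{st}g(t)dt=\frac{F(s)-F(s_*)}{s-s_*},\qquad
\kappa((t,T])=g(t)-s_*\int_t^Tg(r)dr.
\end{equation}
By the theorem of Duffin and Schaeffer \cite{DS}, the exponentials
$\expn^{i\beta_nt}$, $n\in\Z$, form a frame of $L^2(0,T)$ if $T<\pi$, the real numbers
$\beta_n$ are uniformly separated, and $\beta_n-2n$ is bounded. This applies to the
numbers $\pm\omega_\ell$ with $\ell>\ell_0$ odd. For these $\ell$, both
$|s_\ell-s_*|$ and $|\bar s_\ell-s_*|$ are comparable to $\ell$. Moreover,
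$|F(\bar s_\ell)|=|F(s_\ell)|$ and $x_\ell=f_\ell F(s_\ell)$. The lower frame bound for
$\expn^{-\alpha t/2}g(t)$, together with (\ref{modes}), yields
\[
\int_0^T|g(t)|^2dt
\le c\sum_{\ell>\ell_0\text{ odd}}\frac{|F(s_\ell)|^2+|F(s_*)|^2}{\ell^2}
\le c\|x\|^2.
\]
The second identity in (\ref{divide}) now gives (\ref{recover}).

Finally, let $\kappa=\kappa_0-\frac12(\delta_T-\delta_0)$, where $\kappa_0$ has integer
weights. Then $|\kappa((t,T])|\ge1/2$ for $0<t<T$. By (\ref{recover}), the vector
$\frac12(S(T)b-b)$ has positive distance from $\cR_T$. Since $0\in\supp M(T)$, formula
(\ref{formula}) fails.
\end{proof}

\noindent The two weighting functions used in \cite{RF} lie on opposite sides of the
threshold. For a smooth $f$, integration by parts gives
\[
\ell f_\ell=\sqrt{2/\pi}\,\big(f(0)-(-1)^\ell f(\pi)\big)+o(1).
\]
For $f(\zeta)=\sin(\zeta)\exp(-(\zeta-\pi/2)^2)$, formula (\ref{formula}) therefore
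holds for every two-sided noise and every $T$. For $f(\zeta)=2\exp(-(\zeta-\pi/2)^2)$
it fails for the noise of Theorem \ref{sharp} and $T<\pi$. In \cite{RF} the latter
function is driven by Wiener noise, for which there is no such obstruction.

\section{Conclusions}

For two-sided L\'evy noise and Gramian eigenvalues of order $o(k^{-2})$, we have
determined the reachable set of a linear system on a Hilbert space. No assumption on
the sizes or the number of the jumps, or on the regularity of the semigroup, is needed.
Together with Corollary \ref{mor}, this gives the converse, for such noise, of the
inclusion on which balancing is based in \cite{RF}. At the order $k^{-2}$ the
discreteness of the jumps can survive, although no finite dimensional approximation
need show it.

Two limitations remain. The threshold is sharp as a condition on the eigenvalues, but
slow decay alone does not force the formula to fail, as Wiener noise shows. For
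one-sided noise we used $\sum_kk\lambda_k<\infty$, and we do not know whether
$\lambda_k=o(k^{-2})$ is enough in that case.

\appendix

\section{Proof of Lemma \ref{translate}}\label{app}

The first two properties follow from the definition, since $\cR_T$ is closed. We use
the L\'evy--It\^o decomposition \cite{PZ}
\[
M(t)=W(t)+\int_0^t\int_{\R^m}z\,\big(\mathsf N(ds,dz)-ds\,\nu(dz)\big)
\]
and two observations. First, $x\in\cT$ whenever $X(T)+x\in\cR_T$ almost surely. Second,
suppose that we modify $(W,\mathsf N)$ such that its new law on $[0,T]$ is absolutely
continuous with respect to the old one, and that we keep the compensator. Then the new
state $X'$ at time $T$ still lies in $\cR_T$ almost surely.

\paragraph{Jumps}
Let $z\in\supp\nu\setminus\{0\}$. The set $J=[0,T]\times\{z':|z'|>|z|/2\}$ has finite,
positive intensity. We add to $\mathsf N$ an independent atom $(s',z')$ drawn from the
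normalised intensity on $J$. The new law has a density proportional to
$\mathsf N(J)$. Hence $X(T)+S(T-s')Bz'\in\cR_T$ almost surely. By independence, $\cT$
contains the support of the second summand. This support contains $S(t)Bz$ for all
$t\in[0,T]$.

\paragraph{Directions of unbounded variation}
We have $U^\perp=\im\cQ_W+U_1^\perp$, where $U_1=\{u:\int|u^Tz|\nu(dz)<\infty\}$. It is
enough to show that
\[
x=\int_IS(T-s)Bw\,ds\in\cT
\]
for every interval $I\subseteq[0,T]$ and every $w$ in one of these two spaces. Indeed,
we may then replace $w$ by $w/|I|$ and shrink $I$ to a point. For $w\in\im\cQ_W$ the
claim follows from the Cameron--Martin theorem.

Let $w\in U_1^\perp$ and $\eta>0$. Consider the vectors $\int zg(z)\nu(dz)$, where
$|g|\le1$ and $g$ vanishes near $0$ and for $|z|>\eta$. They form a convex set with
support function $u\mapsto\int_{|z|\le\eta}|u^Tz|\nu(dz)$. This function is infinite
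outside $U_1$, and $u^Tw=0$ on $U_1$. By the separation theorem, $w$ lies in the
closure of the set. We choose such a $g$ with $|w-\int zg\,d\nu|\le\eta$.

During $I$ we delete each atom of $\mathsf N$ with probability $g^-(z)$, and we add an
independent Poisson measure with intensity $g^+(z)\,ds\,\nu(dz)$. This multiplies the
intensity by $1+g$ on a set of finite measure, so the new law is absolutely
continuous. The mean of $X'-X(T)$ is $x+O(\eta)$, and its variance is
$O(\int_{|z|\le\eta}|z|^2\nu(dz))$. Therefore
\[
\mathbb E\,\dist(X(T)+x,\cR_T)^2\le\mathbb E\|X(T)+x-X'\|^2\to0\quad\text{as }\eta\to0.
\]
The left hand side does not depend on $\eta$, so $x\in\cT$. \qed

\end{document}
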